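# A Quadratic Separation between DropConnect and Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that DropConnect (Wan et al., 2013), which masks the weights of a neural network, can restrict a model far more than Dropout, which masks its units. We give two Gaussians in dimension $2n$ that one layer of $2n$ *relu* units tells apart under Dropout. Under DropConnect, every *relu* network with at most $cn^2/\log n$ units is barely better than chance, whatever its depth, wiring and real weights. This is optimal up to logarithms, since $O(n^2\log^2 n)$ units suffice. The Gaussians have condition number $2^{\mathrm{poly}(n)}$. For *tanh* and *sigmoid* networks, we prove the same lower bound on the cost of imitating one Dropout layer to high precision.

## 1. Introduction

Random masking is a standard way to stop the weights of a large network from co-adapting. Dropout (Hinton et al., 2012) masks units, and DropConnect (Wan et al., 2013) masks individual connections. Wan et al. found that the two behave differently in experiments, but stated one generalization bound for both. This leaves open whether masking connections rules out solutions that masking units allows.

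Later theory has mostly found the methods alike. They induce the same regularizer in linear networks with one hidden layer (Pal et al., 2020), and both preserve universal approximation (Manita et al., 2022). The closest size bounds are those of Yao (2026), for Sobolev approximation in fixed dimension under masked connections. The lower bounds there come from the VC dimension of the surviving network and from noise in a masked output layer. The latter is absent in the model of Wan et al., whose output layer is not masked.

Work on unreliable circuits suggests that masking should be cheap to overcome. Logarithmic redundancy corrects random faults in Boolean circuits of bounded fan-in (von Neumann, 1956; Pippenger, 1985). Zlokapa et al. (2022) obtain polylogarithmic redundancy when simulating formulas by faulty neurons. The lower bound of Yang et al. (2017) for linear maps assumes bounded fan-in. The impossibility result of Reischuk (1998) for threshold gates of large fan-in assumes unknown fault rates.

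We prove that DropConnect at a known rate can square the number of units that a task needs, while Dropout leaves it unchanged. The lower bound allows any depth, fan-in and weights, and it holds on average over the data. It follows from one property of backpropagation: the gradient with respect to the weights is an outer product.

## 2. Motivation

Consider a layer $a(Wv)$ with $W$ of size $n\times n$ and activation $a$. Throughout, $p\in(0,1)$ is the keep probability and $\star$ is the elementwise product.

### 2.1. Dropout

Under Dropout, a unit that survives sees its exact inner product. Its $n$ weights may therefore cancel one another to any precision, and the layer can use all $n^2$ weights in this way.

### 2.2. DropConnect

The DropConnect layer $a((M\star W)v)$ destroys such cancellations. A deep network could try to restore them by detecting masks, correcting errors or computing digitally. We sketch why none of this is cheap.

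Suppose that for each $W$ there are weights $\theta(W)$ with which a network of $m$ nodes is precise for many masks. Differentiating with respect to $W$ gives a constraint

$$\sum_{ij}M_{ij}\,B_i v_j\,\nabla_W\theta_{ij}\approx\text{a matrix of rank one},\tag{1}$$

where $v$ and $B$ are the forward and backward signals. If the terms on the left span $d$ dimensions, this costs the mask about $d$ bits. The signals do depend on the mask, but at any depth they consist of only $2m$ numbers, and these can absorb only $O(m\log m)$ bits. Following $W$ requires $d=\Omega(n^2)$, so $m\log m=\Omega(n^2)$.

Section 3 defines the model, Section 4 states the theorems, and Section 5 builds the networks for the upper bounds. The appendix proves the lower bounds.

## 3. Model Description

A network has three components:

1. **Nodes:** the input coordinates, a constant $1$, and $N$ units, in this order. Unit $i$ computes $u_i=\sum_{j<i}\theta_{ij}v_j$ and $v_i=a(u_i)$. The weights are arbitrary reals, so every feed-forward architecture is included.
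2. **Prediction:** $+1$ if the last unit has $u>0$, and $-1$ otherwise.
3. **Exempt connections:** any chosen set of connections that DropConnect never masks. We write $P$ for the number of distinct values taken by their weights.

Exempting all biases and the output layer costs $P=O(N+n)$. Exempting a convolutional feature extractor costs only its number of filter parameters, plus a constant. Thus the architecture of Wan et al. (2013) is covered.

### 3.1. Training Error

DropConnect replaces $\theta$ by $M\star\theta$. Here $M_{ij}=1$ on exempt connections, and the other entries are independent $Bernoulli(p)$ variables. Dropout instead multiplies the output of each hidden unit by an independent $Bernoulli(p)$ variable.

In both cases, the *error* is the probability of a wrong prediction on a fresh example with a fresh mask. This is the error of the masked network that training sees.

### 3.2. Data

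Fix $\delta\in(0,1/2)$ and put $\gamma=8/\sqrt{p^3\delta n}$. Given $W\in[1,2]^{n\times n}$ and $\varepsilon\in(0,1]$, draw a uniform label $y=\pm1$ and set

$$x=(z,z'),\qquad z\sim\mathcal N(n\mathbf 1,I_n),\qquad z'=Wz+\varepsilon\xi,\qquad \xi\sim\mathcal N(0,\sigma_y^2I_n),\tag{2}$$

where $\sigma_{-1}=1$, $\sigma_{+1}=1+\gamma$, and $z$ is independent of $(y,\xi)$. The classes are two Gaussians with a common mean, and the label is the noise level of a linear relation.

## 4. Model Size Bound

**Theorem 1** (Separation). *Fix $p\in(0,1)$ and $\delta\in(0,1/2)$. There is $c>0$ such that the following holds for all large $n$, all $0<\varepsilon\le2^{-n^{13}}$, and all $W\in[1,2]^{n\times n}$ outside a set of volume $2^{-n}$. For relu networks on the task (2):*

*(a) One hidden layer of $2n$ units achieves Dropout error at most $\delta$.*

*(b) Every network with $N\le cn^2/\ln n$ and $P\le cn^2$ has DropConnect error greater than $1/2-\delta$.*

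*(c) A network with $O(n^2\log^2n)$ units and depth $O(\log^2n)$, with only its output layer exempt, achieves DropConnect error at most $\delta$.*

Up to logarithms, DropConnect must therefore spend one *unit* for each *weight* of the Dropout network. The size in (c) does not depend on $\varepsilon$, so (b) is not a count of the digits being computed.

The obstruction is not special to *relu*. Say that a network with input $z\in\mathbb R^n$ and $n$ designated units *imitates* $W$ if the following event has probability at least $\delta$, over uniform $z\in[0,1]^n$ and the mask: for at least $\delta n$ indices $r$, the $r$-th designated unit outputs a value within $\varepsilon$ of $a((Wz)_r)$. For $\delta<p$ and large $n$, a Dropout layer does this exactly with $n$ units.

**Theorem 2** (Smooth Activations). *Let $a$ be tanh or the sigmoid, and fix $p\in(0,1)$ and $\delta\in(0,1/2)$. There is $c>0$ such that for each large $n$ there is $\varepsilon>0$ with the following property. For all $W\in[1,2]^{n\times n}$ outside a set of volume $2^{-n}$, no DropConnect network with $N\le cn^2/\ln n$ and $P\le cn^2$ imitates $W$.*

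## 5. Implementation Details

### 5.1. The Dropout Network

Use the $2n$ hidden units $\mathrm{relu}(\pm(z'-Wz)_r/\varepsilon)=\mathrm{relu}(\pm\xi_r)$. The output unit compares their sum with $pn(1+\gamma/2)\sqrt{2/\pi}$.

Given $y$, the masked sum has mean $pn\sigma_y\sqrt{2/\pi}$, and its variance is at most $4pn$ once $\gamma\le1$. By Chebyshev's inequality, the error is at most

$$\frac{8\pi}{pn\gamma^2}.\tag{3}$$

This is below $\delta/2$, even if the keep probability is lowered to $p^3$. Theorem 1(a) follows.

**Remark 1.** The separation does not rely on giving Dropout an unmasked input. Supply $K=O(\log n)$ copies of each coordinate and drop them independently. All coordinates are positive with probability $1-o(1)$. For each coordinate, let the $l$-th of $K$ new units receive copy $l$ minus the masked outputs of the preceding $l-1$ units. The first index at which both copy and unit survive outputs the coordinate, and all others output zero. Their sum recovers the coordinate with probability $1-(1-p^2)^K$, so $O(n\log n)$ units suffice. Part (b) already allows such copies, as units with exempt weight $1$.

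### 5.2. The DropConnect Network

We adapt von Neumann's bundles to exact real values. Let $K=\lceil C\ln n\rceil$ with $C$ large. A *copy* of a node is a unit whose only nonzero weight is a masked $1$ from that node. Each step below fails with probability $\exp(-\Omega(K))$, given that earlier steps succeeded. A union bound makes the total failure probability $o(1)$.

**Veto.** Suppose a node has value $b\in[0,2]$, and fix $h\in[0,1]$ and a sign. Make $K$ copies of the node and $K$ copies of the constant. Add $K$ inhibitor units, each with weights $\pm1/(p^2K)$ from the first group and $\mp h/(p^2K)$ from the second. By Hoeffding's inequality, all their pre-activations are within $0.01$ of $\pm(b-h)$.

Connect the inhibitors to a target unit with weight $-100$. If $\pm(b-h)\le-0.05$, they contribute exactly zero. If $\pm(b-h)\ge0.05$, at least one connection survives and they contribute at most $-4$. This silences any target whose other inputs sum to at most $2$.

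**Averaging.** A set of nodes *carries* $b$ if one of them equals $b$ and the rest are zero. Suppose two sets carry $b_1,b_2\in[0.99,1.01]$, and let $\lambda\in[1/5,4/5]$. For $l=1,\dots,K$, add two units:

1. A candidate, with weight $\lambda$ from every node of the first set and $1-\lambda$ from every node of the second. It equals $\lambda b_1+(1-\lambda)b_2\ge0.99$ if the two relevant connections survive, and is at most $0.81$ otherwise.
2. A result, with weight $1$ from the candidate. A veto with $h=0.9$ silences it if the candidate is small. It also receives weight $-2$ from each of $K$ copies of every earlier result, and so is silenced if an earlier result is nonzero.

The only nonzero result is the first whose three relevant connections survive. The results therefore carry exactly $\lambda b_1+(1-\lambda)b_2$. This takes $O(K^2)$ units and depth $O(K)$.

**Assembly.** Let $S_r=\sum_jW_{rj}$. With probability $1-o(1)$, all $z_j/n$ and $z'_r/(nS_r)$ lie in $[0.99,1.01]$. The input nodes carry these values once we rescale their outgoing weights.

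For each $r$, average the $z_j/n$ with weights $W_{rj}$ along a balanced binary tree. Sibling subtrees differ in total weight by a factor of at most $4$, so every $\lambda$ is admissible. The root carries $(Wz)_r/(nS_r)$.

For each sign, add a unit that receives $\pm$ the difference between $z'_r/(nS_r)$ and the root. It equals $\mathrm{relu}(\pm\varepsilon\xi_r)/(nS_r)\le0.02$ if both relevant connections survive. Otherwise it is zero or at least $0.99$. Copy it, with a veto at $h=1/2$ against large values.

Outside the failure event, these $2n$ copies equal $\mathrm{relu}(\pm\varepsilon\xi_r)/(nS_r)$ times independent $Bernoulli(p^3)$ variables. With output weights $nS_r/\varepsilon$, we obtain the network of Section 5.1 at keep probability $p^3$. By (3), its error is at most $\delta/2+o(1)$. There are $n(n-1)$ averaging steps in $O(\log n)$ levels, which proves Theorem 1(c).

## 6. Discussion

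We have given a task on which DropConnect needs quadratically more units than Dropout, and determined its cost up to logarithms. This makes one version of the co-adaptation intuition precise. Under Dropout, the number of weights that can take part in an exact dense computation grows with the number of connections. Under DropConnect it grows essentially with the number of units, and depth does not help.

There are two limitations. First, the results concern the masked network, and do not describe the weight-scaled network or the path taken by SGD. Second, they concern high precision. We have not optimized the exponent $13$, and Theorem 2 gives no explicit $\varepsilon$. Whether the separation persists at inverse polynomial $\varepsilon$ is open.

## 7. Appendix

### 7.1. Preliminaries

Norms of vectors are Euclidean, and norms of matrices are Frobenius unless stated otherwise. A set or function is *definable* if it is given by a first-order formula over the reals using $+,\times,<,\exp$ and real constants. We use four known results.

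**Fact 1** (Warren, 1968; Pollack and Roy, 1993). *Any $k$ real polynomials of degree at most $d$ in $l$ variables realize at most $(Ckd)^l$ sign vectors in $\{-,0,+\}^k$, where $C$ is absolute.*

**Fact 2** (Talagrand, 1995). *If $M$ has independent entries in $[0,1]$ and $f$ is convex and $1$-Lipschitz, then $\Pr(|f(M)-\mathrm{med}\,f|\ge h)\le4\exp(-h^2/4)$.*

**Fact 3** (Wilkie, 1996; van den Dries, 1998). *A definable set has a boundary of measure zero. A definable function is differentiable at almost every point of its domain. The sets in a definable family have a number of connected components bounded independently of the parameters.*

**Fact 4** (Renegar, 1992). *Let a subset of $\mathbb R$ be defined by two quantifier blocks of at most $l$ variables each, followed by a Boolean combination of sign conditions on $k\ge2$ polynomials of degree at most $d$. Then it has at most $(kd)^{O(l^2)}$ components.*

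**Lemma 1.** *Let $\varphi$ be definable on a subset $V$ of a unit cube in $\mathbb R^d$, with $|\varphi|\le\eta$. If each level set meets each axis-parallel line in at most $D_0$ components, then $\int_V\|\nabla\varphi\|\le2dD_0\eta$.*

*Proof.* On such a line, a point with nonzero derivative is isolated in its level set. By change of variables, the absolute derivative integrates to at most $2\eta D_0$. Integrate over lines and sum over directions. □

**Conventions.** Let $s=\lfloor\delta^2/\gamma^2\rfloor$ for Theorem 1 and $s=\lceil\delta n\rceil$ for Theorem 2. In both cases $s=\Theta(n)$ and $s\le n$. By inserting idle units, we assume that the network has exactly $m=\lfloor2cn^2/\ln n\rfloor$ nodes. For large $n$, we have $n\le m\le n^2$.

A *scheme* specifies the exempt connections and a partition of them into at most $cn^2$ classes of equal weight. There are at most $(m^2+1)^{m^2}$ schemes. We fix one, and let $\Theta$ be the linear space of weight vectors compatible with it. Put

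$$t=\frac{C_0\,m\ln m}{p(1-p)},$$

where $C_0$ is a large absolute constant. We choose $c$ small enough that, for large $n$,

$$t+cn^2<sn.\tag{4}$$

The next definition describes the errors that a precise network must keep small. We write $e_k$ for the standard basis of $\mathbb R^n$.

**Definition 1** (Probe). *A probe consists of a set $J\subset[n]$ of size $s$, a polynomial $\Delta(\theta)$, and a $C^1$ map $T(\theta,W)\in\mathbb R^{J\times n}$ defined where $\Delta(\theta)\ne0$. At each point it must satisfy:*

1. *For all $\lambda\in\mathbb R^J$ and $\mu\in\mathbb R^n$, there are $B,v,B',v'\in\mathbb R^m$ with $\sum_{r,k}\lambda_r\mu_k\,\partial T_{rk}/\partial\theta_{ij}=B_iv_j+B'_iv'_j$ for every connection $ij$.*
2. *$\nabla_WT_{rk}=\beta^re_k^T$, where $\beta^r\in\mathbb R^n$ does not depend on $k$ and agrees with $e_r$ on $J$.*

### 7.2. Bound Derivation

A random binary vector rarely satisfies many independent linear equations (Odlyzko, 1988). We need an approximate version that holds for a whole family of systems at once. We get uniformity by counting sign vectors, as in the VC bounds of Goldberg and Jerrum (1995).

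**Lemma 2** (Uniform Anticoncentration). *Let $A(w)$ be a matrix with at most $m^2$ rows and columns, and let $b(w)$ be a vector. Suppose their entries are polynomials of degree at most $2$ in at most $6m$ variables $w$. Let $M$ be a vector of independent $Bernoulli(p)$ variables. With probability at least $1-\exp(-m)$, the following holds for every $w$: if $\|A(w)M+b(w)\|\le1$, then at most $t$ singular values of $A(w)$ are $1$ or larger.*

*Proof.* Put $L=A^T(AA^T+I)^{-1}$, $Q=LA$ and $q=Lb$. The operator norms of $L$ and $Q$ are at most $1/2$ and $1$. Each singular value $\sigma$ of $A$ gives an eigenvalue $\sigma^2/(1+\sigma^2)$ of $Q$. So if $w$ violates the conclusion for $M$, then $\|QM+q\|\le1/2$ and

$$\|Q\|^2>t/4,\qquad\|q\|\le2m.\tag{5}$$

The entries of $Q$ and $q$ are rational functions of $w$ of degree $O(m^2)$, with positive denominator $\det(AA^T+I)$. Compare each entry with every multiple of $m^{-4}$ in $[-2m,2m]$. These are $O(m^9)$ polynomial sign conditions, so Fact 1 allows $\exp(O(m\ln m))$ sign vectors. Among the $w$ satisfying (5), choose one representative of each sign vector. This choice does not depend on $M$.

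Passing from $w$ to its representative changes each entry by at most $m^{-4}$. It therefore changes $QM+q$ by at most $m(m^2+1)m^{-4}\le1/2$. Hence a violation implies $f(M):=\|QM+q\|\le1$ for some representative.

For a fixed representative, $f$ is convex and $1$-Lipschitz, and

$$\mathbf Ef^2\ge p(1-p)\|Q\|^2>\tfrac14C_0m\ln m.$$

Fact 2 gives $\mathbf E(f-\mathrm{med}\,f)^2\le16$, so $\mathrm{med}\,f\ge\frac12\sqrt{C_0m\ln m}-4$. Applying Fact 2 again gives $\Pr(f\le1)\le4\exp(-C_0m\ln m/20)$ for large $m$. For large $C_0$, a union bound over representatives finishes the proof. □

The next lemma is the rigorous form of (1). It says that the weights cannot follow a change in $W$.

**Lemma 3** (Tracking Bound). *Let $W\mapsto\theta(W)\in\Theta$ be differentiable at $W_0$. With probability at least $1-\exp(-m)$ over $M$, there is no probe defined at $M\star\theta(W_0)$ for which all the functions $W\mapsto T_{rk}(M\star\theta(W),W)$ have gradient norm at most $m^{-10}$ at $W_0$.*

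*Proof.* Let $g_{ij}=\nabla\theta_{ij}(W_0)$, viewed as a vector in $\mathbb R^{n\times n}$. For $w=(B,v,B',v',\beta,\mu)\in\mathbb R^{4m+2n}$, let $A(w)$ have the column $(B_iv_j+B'_iv'_j)g_{ij}$ for each masked connection. Put

$$b(w)=\beta\mu^T+\sum_{ij\text{ exempt}}(B_iv_j+B'_iv'_j)g_{ij}.$$

Fix a mask satisfying the conclusion of Lemma 2 for this family, and suppose that a probe as in the statement exists. Let $c^{rk}_{ij}$ be $\partial T_{rk}/\partial\theta_{ij}$ at $(M\star\theta(W_0),W_0)$. By the chain rule,

$$\Big\|\sum_{ij}M_{ij}c_{ij}^{rk}g_{ij}+\beta^re_k^T\Big\|\le m^{-10}\quad\text{for all }r,k.\tag{6}$$

We first find one combination of these relations that dominates them all. Draw the entries of $\lambda,\mu$ uniformly from $[-1,1]$, and put $c_{ij}=\sum_{r,k}\lambda_r\mu_kc^{rk}_{ij}$. A linear form in such variables is smaller in magnitude than $\rho$ times its largest coefficient with probability at most $\rho$. Apply this to $\lambda$ and then to $\mu$, with $\rho=1/(4m^2)$. A union bound over the connections gives a choice with

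$$|c^{rk}_{ij}|\le16m^4|c_{ij}|\quad\text{for all }i,j,r,k.\tag{7}$$

Sum the vectors in (6) with coefficients $m^8\lambda_r\mu_k$. Since $sn\le m^2$, the result has norm at most $1$. By Definition 1, it equals $A(w)M+b(w)$ for some $w$ at which $A(w)$ has columns $m^8c_{ij}g_{ij}$.

Let $F$ be spanned by the left singular vectors of $A(w)$ with singular value at least $1$, together with the exempt $g_{ij}$. Tied weights have equal gradients, so Lemma 2 gives $\dim F\le t+cn^2$. Every column of $A(w)$ is within distance $1$ of $F$. By (7), every $c^{rk}_{ij}g_{ij}$ is within $16m^{-4}$ of $F$. Hence (6) gives

$$\mathrm{dist}(\beta^re_k^T,F)\le17m^{-2}\quad\text{for all }r,k.$$

By (4), there is a unit vector $(\omega_{rk})$ such that $Y=\sum_{r,k}\omega_{rk}\beta^re_k^T$ is orthogonal to $F$. The rows of $Y$ indexed by $J$ form the matrix $\omega$. Therefore

$$1\le\|Y\|=\mathrm{dist}(Y,F)\le17\sqrt{sn}\,m^{-2}\le17/m,$$

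a contradiction. □

Good weights need not be given as a smooth function of $W$. We now select such a function, in the spirit of the quantitative Sard theorem of Yomdin (1983).

**Lemma 4** (Volume Bound). *Fix a finite family of definable probes and $\delta'>\exp(-m)$. Let $\mathcal W$ be the set of $W\in[1,2]^{n\times n}$ for which some $\theta\in\Theta$ has this property: with probability at least $\delta'$, some probe is defined at $(M\star\theta,W)$ and has all entries in $[-\eta,\eta]$. Then*

$$\mathrm{vol}(\mathcal W)\le D\eta,$$

*where $D$ is independent of $\eta$ and of any real parameters in the probes. If there are at most $8^m$ probes, and their entries are rational functions of degree $O(m^2)$ with denominator $\Delta$, then $D=2^{O(m^6)}$.*

*Proof.* Fix $R\ge1$. Say that $(M,T)$ *passes* at $(W,\theta)$ if $|\Delta(M\star\theta)|\ge1/R$ and all entries of $T(M\star\theta,W)$ lie in $[-\eta,\eta]$. Let $Z_R$ consist of the pairs $(W,\theta)\in[1,2]^{n\times n}\times\Theta$ with $\|\theta\|\le R$ at which some probe passes with probability at least $\delta'$.

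There are finitely many masks and probes, so $Z_R$ is obtained from compact definable sets by finite unions and intersections. Its projections $\mathcal W_R$ increase to $\mathcal W$ as $R\to\infty$. For $W\in\mathcal W_R$, let $\theta(W)$ be the lexicographically least point of the compact fiber over $W$.

Let $V_{M,T}\subset\mathcal W_R$ be the set where $(M,T)$ passes at $(W,\theta(W))$. On it, consider $\varphi(W)=T_{rk}(M\star\theta(W),W)$. The level set $\varphi=h$ is defined by

$$\exists\theta\,\forall\theta':\ (W,\theta)\in Z_R,\quad\big((W,\theta')\in Z_R\Rightarrow\theta\le_{\rm lex}\theta'\big),\quad(M,T)\text{ passes},\quad T_{rk}=h.$$

By Fact 3, it meets any axis-parallel line in at most $D_0$ components, uniformly in $h,R,\eta$ and the parameters. In the rational case, the formula has blocks of at most $m^2$ variables and $2^{O(m^2)}$ polynomials of degree $O(m^2)$. Fact 4 then gives $D_0=2^{O(m^6)}$.

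By Lemma 1 and Markov's inequality, $\|\nabla\varphi\|>m^{-10}$ on a set of volume at most $2n^2m^{10}D_0\eta$. Let $D\eta$ be the sum of these bounds over $M,T,r,k$. This $D$ has the stated properties.

Suppose that $\mathrm{vol}(\mathcal W_R)>D\eta$. By Fact 3, there is an interior point $W_0$ of $\mathcal W_R$ that avoids all these exceptional sets, is interior to every $V_{M,T}$ containing it, and is a point of differentiability of $\theta$. At $W_0$, masks of total probability at least $\delta'$ have a probe whose gradients all have norm at most $m^{-10}$. This contradicts Lemma 3. Letting $R\to\infty$ completes the proof. □

It remains to find probes inside a classifier.

**Definition 2** (Relu Probes). *For a pattern $\pi\in\{0,1\}^N$, replace the activations by $v_i=\pi_iu_i$. Each $u_i$ is then affine in $(z,z')$. Let $\beta_i$ be its gradient in $z'$. For a set $O$ of $s$ units and a set $J$ of $s$ coordinates, let $G$ be the matrix $((\beta_i)_r)_{i\in O,r\in J}$. Put $\Delta=\det G$, and let the $k$-th column of $T$ be*

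$$\tau^k=G^{-1}u_O(e_k,We_k).$$

There are at most $8^m$ such maps, and they are rational as required in Lemma 4. To see that they are probes, extend $\tau^k$ by zeros outside $J$, so that

$$u_O(e_k,We_k-\tau^k)=0.\tag{8}$$

Let $v^k$ be the node values at this input. Backpropagation gives $\partial u_O/\partial\theta_{ij}=(\partial u_O/\partial u_i)v_j^k$, and the first factor does not depend on the input. Differentiating (8) and multiplying by $G^{-1}$ gives

$$\frac{\partial T_{rk}}{\partial\theta_{ij}}=B_i^rv_j^k,\qquad\nabla_WT_{rk}=\beta^re_k^T.$$

Here $B_i^r=(G^{-1}\partial u_O/\partial u_i)_r$, and $\beta^r$ is row $r$ of $G^{-1}(\beta_i^T)_{i\in O}$. Both conditions of Definition 1 follow.

**Lemma 5** (Classifier Bound). *Let $n$ be large and $\varepsilon\le2^{-n^{13}}$. If a deterministic relu network with $N\le n^2$ units has error below $1/2-\delta/2$ on (2), then some relu probe is defined and has all entries at most $\varepsilon^{1/3}$ in magnitude.*

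*Proof.* For a pattern $\pi$, write

$$u_i(z,Wz+\varepsilon\xi)=\alpha_i(z)+\varepsilon\beta_i^T\xi,\qquad\|\alpha_i\|^2:=\mathbf E\alpha_i(z)^2.$$

Put $\zeta=4^{-n^2}$. Call unit $i$ *sharp* if $\beta_i\ne0$ and $\|\alpha_i\|\le\sqrt\varepsilon\|\beta_i\|$. Call it *fresh* if it is sharp and $\mathrm{dist}(\beta_i,H_i)\ge\zeta\|\beta_i\|$, where $H_i$ is spanned by the $\beta_j$ of earlier fresh units. These notions depend only on the bits of $\pi$ before $i$.

Suppose first that every pattern has fewer than $s$ fresh units. We simulate the network using $z$ and a few linear measurements of $\xi$. We determine the bits $\pi_i=1[u_i>0]$ in order, always knowing the projection of $\xi$ onto $H_i$:

1. If $i$ is not sharp, replace $u_i$ by $\alpha_i(z)$.
2. If $i$ is sharp but not fresh, replace $\beta_i$ by its projection onto $H_i$.
3. If $i$ is fresh, measure $\xi$ along the normalized component of $\beta_i$ orthogonal to $H_i$, and compute $u_i$ exactly.

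Any nonzero Gaussian variable $X$, possibly constant, satisfies $\Pr(|X|\le h)\le Ch/(\mathbf EX^2)^{1/2}$ for an absolute $C$. Fix a prefix of $\pi$ and a label. In cases 1 and 2, the retained part of $u_i$ is Gaussian and independent of the discarded part.

In case 1, either nothing is discarded or the ratio of their $L^2$ norms, discarded to retained, is $O(\sqrt\varepsilon)$. In case 2 this ratio is $O(\zeta)$. So the replacement changes the bit with probability $O(\sqrt\varepsilon+\zeta)$. There are fewer than $2^{n^2}$ prefixes, so the simulation agrees with the network with probability $1-o(1)$.

Pad the measurements to exactly $s$ orthonormal ones. By rotation invariance, given $y$ and $z$ their values are independent $\mathcal N(0,\sigma_y^2)$ variables, although their directions are chosen adaptively. The KL divergence of class $+1$ from class $-1$ is, per measurement,

$$\frac{(1+\gamma)^2-1}{2}-\ln(1+\gamma)\le\gamma^2.$$

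By Pinsker's inequality, the total variation distance between the two transcripts is at most $\gamma\sqrt{s/2}\le\delta/\sqrt2$. The network therefore has error at least $1/2-\delta/(2\sqrt2)-o(1)$, contrary to the hypothesis.

Hence some pattern has a set $O$ of $s$ fresh units. Divide each pair $(\alpha_i,\beta_i)$, $i\in O$, by $\|\beta_i\|$. This leaves $T$ unchanged. The Gram determinant of the normalized $\beta_i$ is at least $\zeta^{2s}$. By the Cauchy–Binet formula, some $J$ has $|\det G|\ge\zeta^s2^{-n/2}$. By Hadamard's inequality the cofactors are at most $1$ in magnitude, so the entries of $G^{-1}$ are at most $2^{O(n^3)}$.

Since $\alpha_i$ is affine, $\|\alpha_i\|^2=\alpha_i(n\mathbf 1)^2+\|\nabla\alpha_i\|^2$. Thus $|\alpha_i(e_k)|\le(1+n^{3/2})\sqrt\varepsilon$ for $i\in O$. The entries of $\tau^k=G^{-1}\alpha_O(e_k)$ are therefore at most $2^{O(n^3)}\sqrt\varepsilon\le\varepsilon^{1/3}$ in magnitude. □

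*Proof of Theorem 1(b).* Suppose a network has DropConnect error at most $1/2-\delta$. By Markov's inequality, with probability at least $\delta$ over $M$, the network with weights $M\star\theta$ has error below $1/2-\delta/2$. By Lemma 5, $W$ lies in the set $\mathcal W$ of Lemma 4 with $\eta=\varepsilon^{1/3}$. Summing over schemes, all such $W$ lie in a set of volume at most

$$(m^2+1)^{m^2}\,2^{O(m^6)}\,\varepsilon^{1/3}\le2^{O(n^{12})-n^{13}/3}\le2^{-n}.\qquad\square$$

**Remark 2.** The bound extends to the cross entropy $\mathbf E\ln(1+\exp(-yu))$, where $u$ is the last pre-activation. Suppose the output bias is exempt and $P+1\le cn^2$. Applying (b) to every shift of this bias gives $\Pr_+(u\le h)\ge\Pr_-(u\le h)-2\delta$ for all $h$, where subscripts denote the class.

Let $\psi(u)=\min\{\ln(1+\exp(-u)),2\ln2\}$. Integrating over its level sets gives $\mathbf E_+\psi(u)\ge\mathbf E_-\psi(u)-4\delta\ln2$. Since $\psi(u)+\psi(-u)\ge2\ln2$, the cross entropy is at least $(1-2\delta)\ln2$. A network that ignores its input attains $\ln2$.

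*Proof of Theorem 2.* Fix a scheme and the designated units, and write $u_r$ for the pre-activation of the $r$-th of them. Let $\eta>0$ be small. Since $a$ is continuous and strictly increasing, we can choose $\varepsilon$ so that $|a(u)-a(h)|\le\varepsilon$ with $h\in[0,2n]$ implies $|u-h|\le\eta^2$.

For each $z$ and $J$, define

$$T_{rk}=W_{rk}-\frac{\partial u_r}{\partial z_k}(z),\qquad\Delta=1.$$

This is a definable probe with parameter $z$. Condition 2 holds with $\beta^r=e_r$. For condition 1, let $B_i=\sum_r\lambda_r\,\partial u_r/\partial u_i$, and let $\partial_\mu$ denote the derivative in $z$ along $\mu$. Then

$$\sum_{r,k}\lambda_r\mu_k\frac{\partial T_{rk}}{\partial\theta_{ij}}=-(\partial_\mu B_i)v_j-B_i(\partial_\mu v_j).$$

Now apply Lemma 1 and Fact 3 to $z\mapsto u_r(z)-(Wz)_r$, restricted to the set where its magnitude is at most $\eta^2$. Within that set, its gradient norm exceeds $\eta$ on volume at most $2nD_0\eta$. Here $D_0$ is independent of $W$, the weights and $\eta$. Choose $\eta$ so that $2n^2D_0\eta\le\delta/2$.

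If a network imitates $W$, then with probability at least $\delta/2$ over $(z,M)$, some probe has all entries in $[-\eta,\eta]$. So for a set of $z$ of measure at least $\delta/4$, this event has probability at least $\delta/4$ over $M$.

For each fixed $z$, Lemma 4 bounds the volume of the $W$ admitting such weights by $D\eta$, with $D$ independent of $z$ and $\eta$. By Fubini's theorem, the matrices that can be imitated lie in a set of volume at most $4D\eta/\delta$. Sum over the finitely many schemes and designations, and take $\eta$ small enough that the total is at most $2^{-n}$. □
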